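# Exact Asymptotic Limits of Over-the-Air Federated TD Learning with Finite-Window Agents

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine the smallest mean-squared error with which $N$ agents can evaluate a policy in $T$ rounds over an analog fading channel, including its leading constant as $N,T\to\infty$. The agents follow independent stationary trajectories of a finite Markov chain. Each may transmit any function of its last $M$ transitions and of all past channel outputs, subject to average and peak power limits. The gains are unobserved and i.i.d., with positive mean and finite variance. The window $M$ and the total signal-to-noise ratio are fixed. For every instance, we prove a local minimax lower bound made of a sampling term, a fading term and a receiver-noise term, and we give a protocol that attains it. The optimal signal is the temporal difference (TD) direction with its telescoping component removed. This correction has no first-order effect on an ideal link. Over the air, however, every protocol that sends linear combinations of current TD directions can be suboptimal by a factor of order $1/(1-\gamma)$, where $\gamma$ is the discount factor. In the worst case, the mixing time multiplies only the sampling term, and memory reduces the order of the channel terms only when it exceeds the mixing time.**

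***Index Terms*—Federated reinforcement learning, over-the-air computation, Markovian sampling, local minimax lower bounds.**

## I. Introduction

Federated reinforcement learning pools the experience of many agents. Over-the-air computation (OAC) lets all of them use the up-link at once, at the price of fading and receiver noise. Dal Fabbro, Mitra, Heath, Schenato and Pappas [1] studied this trade-off for `OAC-FedTD`, in which every agent transmits its current TD(0) direction. Let $\nu$ be the relative variance of the fading and $\eta$ the inverse of the total signal-to-noise ratio (SNR). For unit mean gain and transmit power of order $\sigma^2$, their Corollary 1 bounds the mean-squared error, up to logarithms, by

$$\frac{\sigma^2}{\omega^2(1-\gamma)^2NT}\;\tau\,(1+\nu+d\eta). \tag{1}$$

Here $d$ is the number of features, $\omega$ measures their conditioning, $\sigma$ is the scale of the problem and $\tau$ is a mixing time.

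In (1), slow mixing and a poor channel compound each other. The dependence on $\tau$ is described in [1] as tight, on the strength of a lower bound [3] that involves no channel. This leaves a basic question open: *for a given Markov reward process, what is the least error achievable over this channel, and is the TD direction the right signal to send?*

The answer depends on the data forming a trajectory. Suppose an agent that moves from $s$ to $s'$ adds $a(s')-a(s)$ to its signal. The extra terms telescope, so over an ideal link they are irrelevant in the long run. Over the air, each of them consumes power and meets a different gain. The choice of $a$ therefore changes the error. We show that optimizing this choice, followed by linear precoding, achieves everything that coding and feedback can achieve in our model.

**Related work.** Three lines of research are closest to ours.

• *Policy evaluation from Markov data.* Finite-time rates for TD learning appear in [2], and federated speedups in [6]. Without a channel, the optimal instance-dependent error is known asymptotically [4] and non-asymptotically [5]. It is the first of our three terms. Fast rates over a noiseless rate-limited link are proved in [7].

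• *Estimation over multiple-access channels.* For i.i.d. data, Mergen and Tong [8] found that fading multiplies the error of their type-based scheme by $1+\nu$. Gastpar [9] proved that uncoded transmission is optimal in a Gaussian sensor network. Lee, Barnes and Özgür [10] gave lower bounds that are tight up to a logarithm for i.i.d. samples, without fading or feedback. Jha, Mayekar and Tyagi [11] treated optimization over a single Gaussian link. Our converse handles Markov data, fading and feedback together, with the exact constant.

• *Telescoping corrections.* Our correction is related to potential-based shaping [12], to the Hodge-type decomposition of TD errors in [13], and to efficient estimation under equal marginals [14]. The projection itself is classical. What is new is that it determines the cost of the channel.

**Contributions.** All results concern the model of Section II, with a fixed window, fixed total SNR and bounded peak power. They hold as $N,T\to\infty$ at arbitrary relative speeds.

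First, Theorems 1 and 2 identify the local minimax error of every instance. The lower bound allows nonlinear, randomized and agent-specific encoders with full feedback.

Second, Corollary 1 shows that the factor $\tau(1+\nu+d\eta)$ in (1) can be replaced by $\tau+(\nu+d\eta)\min\{1,\tau/M\}$. This order is attained by explicit instances with $\omega=1/d$ and mixing time at least of order $1/(1-\gamma)$.

Third, Corollary 2 gives instances on which sending TD directions inflates both channel terms by a factor of at least $1/(2(1-\gamma))$, whatever the server does with them.

**Notation.** We write $\|\cdot\|$ for the Euclidean or Frobenius norm, and $\|X\|_{L^2}^2=\mathbb E\|X\|^2$. For $C\succeq0$, $C^{\dagger/2}$ is the pseudoinverse of $C^{1/2}$. The letter $c$ denotes constants that may change from line to line.

## II. System Model and Protocols

**Policy evaluation with linear function approximation.** A fixed policy induces a kernel $P$ and a reward $r$ on a finite set $\mathcal S$ with at least two states. The features $\phi(s)\in\mathbb R^d$ span $\mathbb R^d$ and satisfy $\|\phi(s)\|\le1$.

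**Assumption 1.** *The kernel $P$ is irreducible and aperiodic. The agents' trajectories $(s_{i,t})_{t\ge0}$ are independent and start from its stationary law $\pi$.*

The TD direction is

$$g(\theta;s,s')=\big(r(s)+\gamma\langle\phi(s'),\theta\rangle-\langle\phi(s),\theta\rangle\big)\phi(s).$$

Its stationary mean is $A(\theta^*-\theta)$, and the goal is to estimate $\theta^*$. Let $\omega$ be the least eigenvalue of $\mathbb E_\pi\phi\phi^\top$. The standard inequality $\langle x,Ax\rangle\ge\omega(1-\gamma)\|x\|^2$ [1, Lemma 2] gives $\|A^{-1}\|_{\rm op}\le1/(\omega(1-\gamma))$. Put $\sigma=\max\{1,\max_s|r(s)|,\|\theta^*\|\}$. From now on, $\tau$ is the total-variation mixing time at level $1/4$.

The rewards, the features and the set $\mathcal E$ of possible transitions are known. The transition probabilities are not. We give the kernels with support $\mathcal E$ affine coordinates $u\in\mathcal U$, where $\mathcal U$ is an open convex set of dimension $|\mathcal E|-|\mathcal S|$.

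**Over-the-air computation model.** In round $k=0,\dots,T-1$, agent $i$ sends $x_{i,k}\in\mathbb R^\ell$. As in [1], the server receives

$$v_k=\frac1N\sum_{i=1}^Nh_{i,k}x_{i,k}+w_k,\qquad w_k\sim\mathcal N\Big(0,\frac{\tilde\sigma_w^2}{N^2}I_\ell\Big).$$

The gains are i.i.d., with mean $m_h>0$ and variance $\sigma_h^2<\infty$. Their law is known, but nobody observes their values. The gains, the noise vectors and the trajectories are mutually independent.

**Protocols.** In round $k$, agent $i$ holds the window $o_{i,k}=(s_{i,k},\dots,s_{i,k+M})$. The case $M=1$ is that of [1]. Let $\mathcal O$ be the set of possible windows and $q$ their stationary law.

Let $Y_k$ consist of $v_0,\dots,v_{k-1}$ and an independent seed containing all the randomness of the protocol. Write $Y=Y_T$. A *protocol* transmits

$$x_{i,k}=\chi_{i,k}(o_{i,k}),$$

where the map $\chi_{i,k}:\mathcal O\to\mathbb R^\ell$ is any measurable function of $Y_k$. It outputs an estimate $\hat\theta(Y)$. It is *admissible* on a set of kernels if

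$$\frac1{NT}\sum_{i,k}\mathbb E_u\|x_{i,k}\|^2\le P_{\rm av},\qquad \|\chi_{i,k}(o)\|^2\le BP_{\rm av} \tag{2}$$

for every $u$ in that set, every window and every history.

A protocol is *TD-signaling* if $M=1$ and all coordinates of its encoders lie in $\mathcal L_{\rm TD}$. This is the span of the constants and of the coordinates of $g(\theta;\cdot)$, $\theta\in\mathbb R^d$. The class contains `OAC-FedTD` with iterates projected onto a ball, under any step sizes, momentum or averaging.

**Objective and scaling.** Define

$$\nu=\frac{\sigma_h^2}{m_h^2},\qquad \eta=\frac{\tilde\sigma_w^2}{m_h^2NP_{\rm av}}.$$

We fix $M$, $\ell$, $B$, the gain law and $\eta\in(0,\infty)$, and let $N$ and $T$ grow. Fixing $\eta$ means fixing the total transmit power relative to the noise. This is the scaling in which all three terms of (1) have the same order.

## III. Main Results

Write a window as $o=(s_0,\dots,s_M)$, and set

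$$\psi(o)=A^{-1}g(\theta^*;s_0,s_1),\qquad \Gamma=\lim_{T\to\infty}\frac1T\operatorname{Cov}\Big(\sum_{k<T}\psi(o_{1,k})\Big).$$

**Definition 1.** A *coboundary* is a function of the form $a(s_1,\dots,s_M)-a(s_0,\dots,s_{M-1})$. The *shaped direction* $f$ minimizes $\mathbb E\|f\|^2$ among functions that differ from $\psi$ by a coboundary. Its covariance is denoted by $C_M$. For $M=1$, the matrix $C_{\rm TD}$ is defined in the same way, using only coboundaries with coordinates in $\mathcal L_{\rm TD}$.

For $C\succeq0$, let

$$V(C)=\operatorname{tr}\Gamma+\nu\operatorname{tr}C+\eta\,\big(\operatorname{tr}C^{1/2}\big)^2. \tag{3}$$

Write $V_M=V(C_M)$ and $V_{\rm TD}=V(C_{\rm TD})$. Both are functions of the kernel $u$.

**Theorem 1 (Lower bound).** *In the model of Section II, fix $u_0\in\mathcal U$, a neighborhood $\mathcal N\subset\mathcal U$ of $u_0$, and $\epsilon>0$. There is $n_0$ such that, for all $N,T\ge n_0$, every protocol admissible on $\mathcal N$ satisfies*

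$$\sup_{u\in\mathcal N}\mathbb E_u\|\hat\theta-\theta^*(u)\|^2\ge\frac{V_M(u_0)-\epsilon}{NT}.$$

*For TD-signaling protocols, the same holds with $V_{\rm TD}(u_0)$.*

**Theorem 2 (Attainability).** *In the same model, let $\mathcal K\subset\mathcal U$ be compact and convex. Suppose that $\ell\ge d$ and $B\ge1/\min_{u\in\mathcal K,\,o\in\mathcal O}q_u(o)$. For each $\epsilon>0$ there is $n_0$ such that, for all $N,T\ge n_0$, some protocol admissible on $\mathcal K$ satisfies*

$$\mathbb E_u\|\hat\theta-\theta^*(u)\|^2\le\frac{V_M(u)+\epsilon}{NT}\qquad\text{for all }u\in\mathcal K.$$

**Discussion:** Two different covariances appear in (3). The sampling term involves the long-run covariance $\Gamma$. The channel terms involve $C_M$, which Lemma 1 identifies as the Cramér–Rao matrix of one stationary window. The same lemma gives

$$C_M\preceq\Gamma/M.$$

Hence, for Markov data, the factor $1+\nu$ familiar from [8] is only an upper estimate of the cost of fading. Formula (3) also shows that the optimal error depends on the gain law only through two moments, as [1] observed for its upper bound. Bandwidth beyond $\ell=d$ does not improve the constant.

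**Corollary 1 (Mixing and memory).** *There is a universal constant $c$ such that every instance satisfies*

$$V_M\le\frac{c\,\sigma^2}{\omega^2(1-\gamma)^2}\Big[\tau+(\nu+d\eta)\min\Big\{1,\frac\tau M\Big\}\Big]. \tag{4}$$

*For every $d$, $\gamma$ and $\tau_0\ge1/(1-\gamma)$, there is an instance with $\sigma=1$, $\omega=1/d$, $\tau\le3\tau_0$ and*

$$V_M=\frac{d^2(2\tau_0-1)}{(1-\gamma+\gamma/\tau_0)^2}\Big(1+\frac{\nu+d\eta}{2\tau_0+M-1}\Big). \tag{5}$$

*On these instances, (4) is an equality up to a universal factor.*

For the memoryless agents of [1], the mixing time can thus be removed from both channel terms of (1). The remaining factors are all attained simultaneously.

**Corollary 2 (The TD direction can be the wrong signal).** *For each integer $n\ge2$ there is an instance with $n+1$ states, one feature, $\gamma=1-1/n$ and an exactly representable value function, such that $\Gamma>0$ and*

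$$V_{\rm TD}=\Gamma\,(1+\nu+\eta),\qquad V_1\le\Gamma\,\big(1+2(1-\gamma)(\nu+\eta)\big).$$

*In particular, $V_{\rm TD}/V_1\ge1/(3(1-\gamma))$ whenever $\nu+\eta\ge1/(1-\gamma)$.*

This gain needs no extra memory, because both quantities refer to $M=1$.

**Remark 1.** The threshold $n_0$ depends on the instance and on the fixed parameters, and we do not make it explicit. No relation between $N$ and $T$ is required, so the range $T\gg N$ of [1, Corollary 1] is covered.

**Remark 2.** Receiver noise is needed even for the fading term. Suppose $\eta=0$ and the gains take the values $1$ and $\sqrt2$. If agents send indicator vectors of their transitions, each coordinate of $Nv_k$ has the form $a+b\sqrt2$ with integers $a,b$. This reveals the count $a+b$ exactly, so fading costs nothing.

## IV. Outline of the Proof of the Lower Bound

### A. Key steps of the proof

After rescaling, we may assume $m_h=P_{\rm av}=1$. The gains then have variance $\nu$, and the server observes

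$$y_k=\frac1{\sqrt N}\sum_ih_{i,k}\chi_{i,k}(o_{i,k})+\sqrt\eta\,z_k,\qquad z_k\sim\mathcal N(0,I_\ell). \tag{6}$$

To first order, three perturbations look the same to the server:

1. a change in the transition kernel;
2. a slight dependence of each agent's mean gain on its window;
3. a shift in the mean of the receiver noise.

Each perturbation has a score, and the three scores are orthogonal. An accurate estimator must correlate with the first, and therefore with all three. Each correlation forces one term of (3).

To define the scores, let $\mathcal L$ be the space of all real functions on $\mathcal O$. In the TD-signaling case, let $\mathcal L=\mathcal L_{\rm TD}$ instead. Let $f$ and $C$ be the corresponding objects of Definition 1. With derivatives taken in $u$, let $G$ be the Jacobian of $\theta^*$, and put

$$\xi(s,s')=\nabla\log P(s,s'),\qquad \zeta(o)=\nabla\log q(o)=\nabla\log\pi(s_0)+\sum_{t<M}\xi(s_t,s_{t+1}).$$

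Let $J=\mathbb E\xi\xi^\top\succ0$ and $J_\pi=\operatorname{Cov}(\nabla\log\pi(s_0))$. Let $\zeta^{\mathcal L}$ be the coordinatewise projection of $\zeta$ onto $\mathcal L$ in $L^2(q)$. It is centered, since $\mathcal L$ contains the constants.

The first score, $S=\sum_iS_i$, is the gradient of the log-likelihood of the trajectories up to time $T+M-1$. The other two are

$$H=\frac1\nu\sum_{i,k}(h_{i,k}-1)\zeta^{\mathcal L}(o_{i,k}),\qquad W=\sqrt{\frac N\eta}\sum_kD_kz_k,$$

where

$$D_k=\frac1N\sum_i\sum_oq(o)\,\zeta^{\mathcal L}(o)\chi_{i,k}(o)^\top. \tag{7}$$

If $\nu=0$, every statement about $H$ is omitted.

### B. Main Technical Lemmas

Below, $O(\cdot)$ and $o(\cdot)$ refer to $\min\{N,T\}\to\infty$. They are uniform over protocols obeying the peak limit, and over $u$ in a compact subset of $\mathcal U$. On such a set, Doeblin's condition holds uniformly, so $\|P^t(s,\cdot)-\pi\|_1\le c\varrho^t$ for some $\varrho<1$.

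The first lemma links coboundaries to Fisher information.

**Lemma 1.** *We have $\Gamma=GJ^{-1}G^\top$. There is a matrix $F$ such that*

$$f=F\zeta^{\mathcal L},\qquad \mathbb E[f\zeta^\top]=G,\qquad C=FG^\top.$$

*In the unrestricted case, $F=G(J_\pi+MJ)^{-1}$, and hence $C_M=G(J_\pi+MJ)^{-1}G^\top$.*

Feedback makes the encoders depend on the data. The second lemma shows that this dependence is weak when averaged over agents.

**Lemma 2.** *Fix an integer $K\geq0$. Let $R_i\in[-1,1]$ be a function of agent $i$'s states and gains with time index at least $k-K$. Let $c_i\in[-1,1]$ be a function of $Y_k$. Then, uniformly in $k$ and in these functions,*

$$\mathbb E\Big(\frac1N\sum_ic_i(R_i-\mathbb ER_i)\Big)^2=o(1).$$

The third lemma is the main step. It says that the server cannot separate the three scores.

**Lemma 3.** *We have*

$$\|\mathbb E[S-W\mid Y]\|_{L^2}+\|\mathbb E[H-W\mid Y]\|_{L^2}=o(\sqrt{NT}).$$

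A round-by-round Gaussian approximation in total variation would accumulate errors when $T\gg N$. We instead resample short pieces of one trajectory, and arrange the errors as martingale differences. The tools are exchangeable pairs [17], the information bound on adaptive bias from [18], and the integration by parts behind the van Trees inequality [16]. Full proofs of the lemmas and both theorems are in the Appendix.

## V. Worked Examples

### A. A slowly refreshing chain: proof of Corollary 1

For any instance, $\|\psi\|\le\Psi:=3\sigma/(\omega(1-\gamma))$. Geometric mixing gives

$$\sum_{k\ge0}|\mathbb E\langle\psi(o_{1,0}),\psi(o_{1,k})\rangle|\le c\tau\Psi^2$$

with a universal $c$. Thus $\operatorname{tr}\Gamma\le c\tau\Psi^2$. Both $\psi$ and its average over the $M$ transitions of the window are candidates in Definition 1. Hence $\operatorname{tr}C_M\le c\Psi^2\min\{1,\tau/M\}$. Since $(\operatorname{tr}C_M^{1/2})^2\le d\operatorname{tr}C_M$, we obtain (4).

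For (5), let the state be a pair $(r,\phi)\in\{\pm1\}\times\{\pm e_1,\dots,\pm e_d\}$, which specifies its own reward and feature. With probability $\lambda=1-1/\tau_0$ the state is kept. Otherwise it is redrawn uniformly. Then $\tau\le\lceil\tau_0\log4\rceil\le3\tau_0$, and

$$\omega=\frac1d,\qquad \theta^*=0,\qquad A=\frac{1-\gamma\lambda}{d}I.$$

The function $\psi$ depends only on the first state of the window. Write $\psi_t=d\,r(s_t)\phi(s_t)/(1-\gamma\lambda)$. Then $\mathbb E[\psi_{t+1}\mid s_t]=\lambda\psi_t$ and $\operatorname{Cov}\psi_t=vI$, where $v=d/(1-\gamma\lambda)^2$. It follows that $\Gamma=(2\tau_0-1)vI$.

We claim that

$$f=\frac{\lambda(\psi_0+\psi_M)+(1-\lambda)\sum_{t=0}^M\psi_t}{2\lambda+(M+1)(1-\lambda)}.$$

The weights sum to one, so this function differs from $\psi_0$ by a coboundary. Given $(s_0,\dots,s_{M-1})$, its numerator has conditional mean

$$\lambda(\psi_0+\psi_{M-1})+(1-\lambda)\sum_{t=0}^{M-1}\psi_t.$$

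By reversibility, its conditional mean given $(s_1,\dots,s_M)$ is the same expression shifted by one step. The function is therefore orthogonal to all coboundaries, which proves the claim.

Consequently,

$$C_M=\mathbb E[f\psi_0^\top]=\frac{(1+\lambda)vI}{2\lambda+(M+1)(1-\lambda)}=\frac{\Gamma}{2\tau_0+M-1}.$$

Substitution in (3) gives (5). The last assertion of the corollary follows from $1-\gamma\lambda\le2(1-\gamma)$ and $\tau\le3\tau_0$. ∎

### B. The Ehrenfest chain: proof of Corollary 2

Let the state $x$ be the average of $n$ signs. At each step, one uniformly chosen sign is redrawn uniformly. With $\gamma=1-1/n$,

$$\mathbb E[x'\mid x]=\gamma x,\qquad \mathbb Ex^2=\frac1n,\qquad \mathbb Ex^4=\frac{3n-2}{n^3}.$$

Moreover, $(x'-x)^2$ equals $0$ or $4/n^2$ with equal probabilities, independently of $x$.

Take $\phi(x)=x$ and $r(x)=(1-\gamma^2)x$. The value function is $x$, so $\theta^*=1$ and

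$$\psi=\frac\gamma A\,x(x'-\gamma x).$$

This is a martingale difference. Since $\operatorname{Var}(x'\mid x)=(2-x^2)/n^2$,

$$\Gamma=\mathbb E\psi^2=\frac{\gamma^2}{A^2}\cdot\frac{2n^2-3n+2}{n^5}.$$

*TD-signaling protocols.* Here $\mathcal L_{\rm TD}=\operatorname{span}\{1,x^2,xx'\}$. A coboundary vanishes when $x'=x$. Since $x^2$ takes at least two values, a coboundary in $\mathcal L_{\rm TD}$ must be of the form $b\,x(x-x')$. A coboundary is also antisymmetric in $(x,x')$, which forces $b(x-x')^2=0$ on every transition. Hence $b=0$ and $C_{\rm TD}=\Gamma$.

*Unrestricted protocols.* We use the identity

$$x(x'-\gamma x)-\tfrac12(x'^2-x^2)=\frac{x^2}n-\tfrac12(x'-x)^2, \tag{8}$$

which also underlies the Dirichlet-form view of TD learning [19]. The subtracted term is a coboundary. The right side is centered, and its two terms are independent. Its variance is $(2n-2)/n^5+1/n^4$. Therefore

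$$\frac{C_1}{\Gamma}\le\frac{3n-2}{2n^2-3n+2}\le\frac2n,$$

where the last inequality is equivalent to $(n-2)^2\ge0$. Formula (3) gives the stated value of $V_{\rm TD}$ and the bound on $V_1$. Finally, $(1+\kappa)/(1+2\kappa/n)\ge n/3$ for $\kappa=\nu+\eta\ge n$. ∎

For large $n$, almost all the power of the TD direction in this example goes into the telescoping term of (8).

## VI. Conclusion and Future Work

For finite-window agents at fixed total SNR and bounded peak power, formula (3) is the exact leading constant of over-the-air policy evaluation. It removes the product of mixing time and channel distortion from the known bound. It also shows that the TD direction can be far from the best signal.

Several questions remain. Our protocol estimates the whole kernel in a pilot phase, which is asymptotically free but unsuitable for large state spaces. Learning the correction within a small function class would be more practical. We have also not treated unbounded peak power, or a total SNR that grows in proportion to $N$.

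## Appendix

### Proof of Lemma 1

We begin with three facts.

(i) A coboundary has mean zero under every $q_u$. Differentiating in $u$ shows that it is orthogonal to $\zeta$.

(ii) Let $\varphi$ be a centered sum of functions of single transitions in the window. Shifting each summand to the first transition changes $\varphi$ by a coboundary, and leaves a centered function $\varphi_1(s_0,s_1)$. Solve the Poisson equation $(I-P)a=\mathbb E[\varphi_1\mid s_0=\cdot]$, and put $\tilde\varphi=\varphi_1+a(s_1)-a(s_0)$. Then $\mathbb E[\tilde\varphi\mid s_0]=0$. By (i) and the Markov property,

$$\mathbb E[\varphi\zeta^\top]=\mathbb E[\tilde\varphi\,\xi(s_0,s_1)^\top].$$

(iii) The functions on $\mathcal E$ with zero conditional mean given $s_0$ form a space of dimension $|\mathcal E|-|\mathcal S|$. The coordinates of $\xi$ are a basis of it. Hence $\tilde\varphi=\mathbb E[\varphi\zeta^\top]J^{-1}\xi$.

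Differentiating $\sum_oq_u(o)g(\theta^*(u);s_0,s_1)=0$ gives $\mathbb E[\psi\zeta^\top]=G$. By (iii), $\psi$ differs from the martingale difference $GJ^{-1}\xi$ by a coboundary. Coboundaries telescope, so $\Gamma=GJ^{-1}G^\top$.

Now let $\hat f=F\zeta^{\mathcal L}$ be the projection of $\psi$ onto the span of the coordinates of $\zeta^{\mathcal L}$. The coordinates of $\psi-\hat f$ lie in $\mathcal L$, so

$$\mathbb E[(\psi-\hat f)\zeta^\top]=\mathbb E[(\psi-\hat f)(\zeta^{\mathcal L})^\top]=0.$$

Fact (ii) applies to $\psi-\hat f$, because either $\zeta^{\mathcal L}=\zeta$ or $M=1$. By (iii), $\psi-\hat f$ is a coboundary. By (i), $\hat f$ is orthogonal to every coboundary in $\mathcal L$. Thus $\hat f=f$.

It follows that $\mathbb E[f\zeta^\top]=G$ and $C=F\,\mathbb E[\zeta^{\mathcal L}f^\top]=FG^\top$. In the unrestricted case, the identity $\mathbb E\zeta\zeta^\top=J_\pi+MJ$ determines $F$. ∎

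### Proof of Lemma 2

Put $t=\lceil\sqrt N\rceil$ and $k_0=\max\{0,k-K-M-t\}$. If $k_0>0$, let $\mathcal G$ be generated by $Y_{k_0}$ and all states with time index at most $k_0+M$. Otherwise, let it be generated by the seed. Given $\mathcal G$, the $R_i$ are independent, and

$$|\mathbb E[R_i\mid\mathcal G]-\mathbb ER_i|\le c\varrho^t.$$

The signal in (6) has second moment at most $NB(1+\nu)$. The noise of each round is independent of all states, gains and earlier outputs. The chain rule and the Gaussian maximum-entropy bound therefore give

$$\mathcal I:=I(R_1,\dots,R_N;Y_k\mid\mathcal G)\le(K+M+t)\frac\ell2\log\Big(1+\frac{NB(1+\nu)}\eta\Big)=o(N).$$

Let $X=N^{-1}\sum_ic_i(R_i-\mathbb E[R_i\mid\mathcal G])$. Consider the law with the same conditional marginals under which $(R_i)_i$ and $Y_k$ are independent given $\mathcal G$. Under that law, Hoeffding's lemma bounds the mean of $e^{\lambda|X|}$ by $2e^{\lambda^2/(2N)}$. The Donsker–Varadhan inequality then gives, under the true law,

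$$\lambda\,\mathbb E|X|\le\mathcal I+\log2+\frac{\lambda^2}{2N}\qquad(\lambda>0).$$

Hence $\mathbb E|X|\le\sqrt{2(\mathcal I+\log2)/N}=o(1)$. Since $|X|\le2$, the lemma follows. ∎

### Proof of Lemma 3

Let $\Xi_i$ collect the states and gains of agent $i$, and let $\Xi=(\Xi_i)_i$. Call $Z=\sum_iZ_i$ *additive* if each $Z_i$ is the same centered, square-integrable function of $\Xi_i$. For such $Z$, define

$$X_{i,k}(o)=h_{i,k}\mathbf 1\{o_{i,k}=o\},\qquad \beta_k(o)=\mathbb E[Z_1X_{1,k}(o)],$$

$$D_k[Z]=\frac1N\sum_{i,o}\beta_k(o)\chi_{i,k}(o)^\top,\qquad W[Z]=\sqrt{\frac N\eta}\sum_kD_k[Z]z_k.$$

For $Z=S$ we have $\beta_k=\nabla q=q\zeta$. For $Z=H$ we have $\beta_k=q\zeta^{\mathcal L}$. The coordinates of the encoders lie in $\mathcal L$, so $W[S]=W[H]=W$. We must therefore prove

$$\|\mathbb E[Z-W[Z]\mid Y]\|_{L^2}=o(\sqrt{NT}) \tag{9}$$

for $Z=S$ and $Z=H$.

**Step 1: the linear map $Z\mapsto W[Z]$ is bounded.** By mixing, $\sum_{k'}|\operatorname{Cov}(X_{1,k}(o),X_{1,k'}(o))|\le c$. For scalar $Z_1$, this gives

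$$\sum_k\beta_k(o)^2=\operatorname{Cov}\Big(Z_1,\sum_k\beta_k(o)X_{1,k}(o)\Big)\le\|Z_1\|_{L^2}\Big(c\sum_k\beta_k(o)^2\Big)^{1/2}.$$

Apply this to each coordinate. Since $D_k[Z]$ is a function of $Y_k$,

$$\|W[Z]\|_{L^2}^2=\frac N\eta\sum_k\mathbb E\|D_k[Z]\|^2\le\frac{NB|\mathcal O|}\eta\sum_{k,o}\|\beta_k(o)\|^2\le c\|Z\|_{L^2}^2. \tag{10}$$

**Step 2: local statistics satisfy (9).** Call an additive $Z$ *$K$-local* if $Z_i=\sum_jb_j(\Xi_i)$, where each $j$ comes with an interval $I_j$ of rounds and a random resampling $\Xi_i\mapsto\Xi_i^j$ such that:

- (a) $|I_j|\le K$, $\|b_j\|\le K$, and each round belongs to at most two intervals.
- (b) The pair $(\Xi_i,\Xi_i^j)$ is exchangeable, and $\mathbb E[b_j(\Xi_i^j)\mid\Xi_i]=0$.
- (c) Resampling preserves $(h_{i,k},o_{i,k})$ for $k\notin I_j$. Both $b_j$ and the resampling involve only variables with time index at least $\min I_j$.
- (d) The difference $a_{ij}=b_j(\Xi_i)-b_j(\Xi_i^j)$ is zero unless all original and resampled gains of agent $i$ in $I_j$ have magnitude at most $K$.

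Fix $K$ and such a $Z$. Draw all resamplings independently of the seed and the noise, and mark resampled quantities with a superscript $j$. Using the encoders selected by the actual history, put

$$\Delta_{ijk}=\frac{h_{i,k}\chi_{i,k}(o_{i,k})-h^j_{i,k}\chi_{i,k}(o^j_{i,k})}{\sqrt{N\eta}},\qquad E_{ijk}=e^{-\langle\Delta_{ijk},z_k\rangle-\|\Delta_{ijk}\|^2/2}.$$

Given $\Xi$ and the seed, the density of the outputs is a product of Gaussian factors. Replace $\Xi_i$ by $\Xi_i^j$ while holding the outputs, and hence all encoders, fixed. This multiplies the density by $\Lambda_{ij}=\prod_{k\in I_j}E_{ijk}$.

The difference $a_{ij}$ is antisymmetric in the exchangeable pair. Thus $\mathbb E[a_{ij}\Lambda_{ij}\mid Y]=-\mathbb E[a_{ij}\mid Y]$. Also, $\mathbb E[a_{ij}\mid Y]=\mathbb E[b_j(\Xi_i)\mid Y]$ by (b). We obtain the exact identity

$$\mathbb E[Z\mid Y]=\frac12\,\mathbb E\Big[\sum_{i,j}a_{ij}(1-\Lambda_{ij})\,\Big|\,Y\Big]. \tag{11}$$

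Drop the indices $i,j$ for a moment, and let $\Lambda_{<k}$ be the product of the factors preceding round $k$. Telescoping the product gives

$$1-\Lambda=\sum_{k\in I_j}\big(\langle\Delta_k,z_k\rangle-\rho_k\big),$$

$$\rho_k=\Lambda_{<k}\big(E_k-1+\langle\Delta_k,z_k\rangle\big)-(\Lambda_{<k}-1)\langle\Delta_k,z_k\rangle.$$

*The remainder.* Let $\mathcal F_k$ be generated by $\Xi$, all resamplings, the seed and $z_0,\dots,z_{k-1}$. Then $\Delta_k$ and $\Lambda_{<k}$ are $\mathcal F_k$-measurable, $\mathbb E[\rho_k\mid\mathcal F_k]=0$, and

$$\mathbb E\big[(E_k-1+\langle\Delta_k,z_k\rangle)^2\mid\mathcal F_k\big]=e^{\|\Delta_k\|^2}-1-\|\Delta_k\|^2.$$

On the $\mathcal F_0$-measurable event $\{a_{ij}\ne0\}$, property (d) gives $\|\Delta_k\|^2\le4K^2B/(N\eta)$. On that event, therefore,

$$\mathbb E[(\Lambda_{<k}-1)^2\mid\mathcal F_0]\le e^{4K^3B/(N\eta)}-1=O(1/N).$$

These estimates yield $\|a_{ij}\rho_{ijk}\|_{L^2}=O(1/N)$. Each round contains at most $2N$ such terms, so their sum has norm $O(1)$. Sums from different rounds are orthogonal. The total remainder in (11) thus has norm $O(\sqrt T)=o(\sqrt{NT})$.

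*The linear part.* Inside (11), we may average over the resamplings given $\Xi$, the seed and the noise. The linear part then becomes $\sqrt{N/\eta}\sum_k\hat D_kz_k$, where

$$\hat D_k=\frac1N\sum_{i,o}R_{i,k}(o)\chi_{i,k}(o)^\top,$$

$$R_{i,k}(o)=\frac12\sum_j\mathbb E\big[a_{ij}\big(X_{i,k}(o)-X^j_{i,k}(o)\big)\,\big|\,\Xi_i\big].$$

Only indices $j$ with $k\in I_j$ contribute. Hence $R_{i,k}(o)$ is bounded, and depends only on agent $i$'s variables with time index at least $k-K$. By (b),

$$\mathbb ER_{i,k}(o)=\sum_j\mathbb E[a_{ij}X_{i,k}(o)]=\sum_j\mathbb E[b_j(\Xi_i)X_{i,k}(o)]=\beta_k(o).$$

Lemma 2, applied to each $o$ and each matrix entry, gives $\mathbb E\|\hat D_k-D_k[Z]\|^2=o(1)$ uniformly in $k$. Both matrices are $\mathcal F_k$-measurable, so

$$\mathbb E\Big\|\sqrt{\frac N\eta}\sum_k(\hat D_k-D_k[Z])z_k\Big\|^2=o(NT).$$

This proves (9) for $K$-local $Z$.

**Step 3: $H$ and $S$ are nearly local.** By (10) and Step 2, it suffices to show the following. For each $\epsilon>0$ there is a fixed $K$ such that, for large $T$, each of $H$ and $S$ is within $\epsilon\sqrt{NT}$ of a $K$-local statistic in $L^2$.

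For $H$, choose a large $K_0$, and let $\bar h=\mathbb E[h\mid|h|\le K_0]$. Take $I_j=\{j\}$ and

$$b_j=\nu^{-1}(h_{i,j}-\bar h)\mathbf 1\{|h_{i,j}|\le K_0\}\,\zeta^{\mathcal L}(o_{i,j}).$$

If $|h_{i,j}|\le K_0$, redraw this gain from its law conditioned on that event. Otherwise keep it. Properties (a)–(d) hold for a suitable $K$. By orthogonality,

$$\|H-Z\|_{L^2}^2\le cNT\,\mathbb E\big(h-1-(h-\bar h)\mathbf 1\{|h|\le K_0\}\big)^2.$$

The last expectation tends to zero as $K_0\to\infty$.

For $S$, choose a large block length $L\ge M$. For $0\le j<\lfloor T/L\rfloor$, and omitting the agent index, set

$$\Theta_j=\sum_{t=jL}^{(j+1)L-1}\xi(s_t,s_{t+1}),$$

$$\bar\Theta_j=\mathbb E[\Theta_j\mid s_{jL},s_{(j+1)L}]=\nabla\log P^L(s_{jL},s_{(j+1)L}).$$

Every partial derivative satisfies $(\partial P)\mathbf 1=0$. Therefore

$$\partial(P^L)=\sum_{t<L}P^t(\partial P)(P^{L-1-t}-\mathbf 1\pi^\top),$$

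which is bounded uniformly in $L$. For large $L$, also $P^L(s,s')\ge\pi(s')/2$. Thus $\|\bar\Theta_j\|\le c$, with $c$ independent of $L$.

Take $I_j=\{k\ge0:jL-M<k<(j+1)L\}$ and

$$b_j=(\Theta_j-\bar\Theta_j)\,\mathbf 1\{|h_{i,k}|\le K_0\text{ for all }k\in I_j\}.$$

Resample the states strictly between times $jL$ and $(j+1)L$ from their conditional law given the two endpoints. The Markov property gives (b). Properties (a), (c) and (d) hold by construction, with $K$ depending on $L$ and $K_0$.

The difference $S_i-Z_i$ consists of the initial-state score, fewer than $L+M$ final transition scores, the sum of the $\bar\Theta_j$, and the blocks removed by the indicator. Both $(\bar\Theta_j)_j$ and $(\Theta_j-\bar\Theta_j)_j$ are martingale difference sequences, independent of the gains. Moreover, $\mathbb E\|\Theta_j-\bar\Theta_j\|^2\le L\operatorname{tr}J$. Consequently,

$$\frac{\|S-Z\|_{L^2}^2}{NT}\le c\Big(\frac LT+\frac1L+L\,\mathbb P(|h|>K_0)\Big).$$

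Choosing $L$, then $K_0$, and then $T$ large completes the proof. ∎

### Conclusion of the proof of Theorem 1

Evaluate $G,J,F,C,\Gamma$ and $V=V(C)$ at $u_0$, and evaluate the scores at the true parameter $u$. We may assume $V>0$.

Choose a closed ball in $\mathcal N$ with center $u_0$ and small radius $\delta$. Let $\mu$ be a smooth density supported in this ball, with finite Fisher information. Write $\bar{\mathbb E}$ for expectation with $u\sim\mu$. Below, $\approx$ means equality up to $O(\delta)+o(1)$, where the $o(1)$ is taken at fixed $\delta$.

Projecting $\hat\theta$ onto a ball that contains all the relevant values of $\theta^*$ cannot increase its error. We may therefore assume that it is bounded. Put $e=\hat\theta-\theta^*(u)$ and $\mathsf R=\bar{\mathbb E}\|e\|^2$. If $\mathsf R>V/(NT)$, there is nothing to prove, so assume the contrary.

*Correlations.* The trajectories take finitely many values, and the law of $Y$ given the trajectories does not depend on $u$. Hence $\mathbb E_u[eS^\top]$ is the Jacobian of $\mathbb E_u\hat\theta$. Integration by parts gives

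$$\bar{\mathbb E}[eS^\top]=\bar{\mathbb E}[G(u)]-\bar{\mathbb E}[e\,\nabla\log\mu(u)^\top]\approx G,$$

because the second term is $O(\sqrt{\mathsf R})$ at fixed $\delta$. For fixed $u$, the error $e$ is a function of $Y$. Lemma 3 and the Cauchy–Schwarz inequality now yield

$$\bar{\mathbb E}[eH^\top]\approx G,\qquad \bar{\mathbb E}[eW^\top]\approx G.$$

Put $t=\operatorname{tr}C^{1/2}$, and define

$$U=GJ^{-1}S+\nu FH+\eta t\,C^{\dagger/2}FW.$$

By Lemma 1,

$$\bar{\mathbb E}\langle e,U\rangle\approx\operatorname{tr}\Gamma+\nu\operatorname{tr}C+\eta t\operatorname{tr}(C^{\dagger/2}C)=V. \tag{12}$$

*Second moments.* The score $H$ is centered given the trajectories, and $W$ is centered given the trajectories and gains. The three terms of $U$ are therefore orthogonal. Direct computation gives

$$\frac{\bar{\mathbb E}\|GJ^{-1}S\|^2}{NT}\approx\operatorname{tr}\Gamma,\qquad \frac{\bar{\mathbb E}\|\nu FH\|^2}{NT}\approx\nu\operatorname{tr}C.$$

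At $u_0$, the covariance of $C^{\dagger/2}F\zeta^{\mathcal L}$ is an orthogonal projection. By smoothness, it is at most $(1+O(\delta))I$ throughout the ball. Applying Jensen's inequality over $i$ and Bessel's inequality in $L^2(q)$ to (7), we find

$$\|C^{\dagger/2}FD_k\|^2\le(1+O(\delta))\,\frac1N\sum_{i,o}q(o)\|\chi_{i,k}(o)\|^2.$$

Now apply Lemma 2 with $R_i=\mathbf 1\{o_{i,k}=o\}$ and $c_i=\|\chi_{i,k}(o)\|^2/B$. It shows that the average on the right has mean $N^{-1}\sum_i\mathbb E_u\|x_{i,k}\|^2+o(1)$. The average power limit in (2) then gives

$$\frac{\bar{\mathbb E}\|\eta t\,C^{\dagger/2}FW\|^2}{NT}\le\eta t^2+O(\delta)+o(1).$$

Thus $\bar{\mathbb E}\|U\|^2\le NT\,(V+O(\delta)+o(1))$. Together with (12), this implies

$$NT\,\mathsf R\ge NT\,\frac{(\bar{\mathbb E}\langle e,U\rangle)^2}{\bar{\mathbb E}\|U\|^2}\ge V-O(\delta)-o(1).$$

Choose $\delta$ small and then $n_0$ large. The supremum of the risk over $\mathcal N$ is at least $\mathsf R$, which proves both assertions. ∎

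### Proof of Theorem 2

We use the normalization (6) and only $d$ channel coordinates. Fix $\delta\in(0,1/2)$, and put $T_0=\lceil\delta T\rceil$ and $T_1=T-T_0$. All estimates are uniform over $u\in\mathcal K$ at fixed $\delta$.

**Pilot phase.** Split the first $T_0$ rounds into $|\mathcal E|$ nearly equal intervals, one for each possible transition. In each interval, the agents send the indicator that their window begins with that transition. This uses power at most one.

Averaging $y_k/\sqrt N$ over each interval estimates the vector $(\pi(s)P(s,s'))_{(s,s')\in\mathcal E}$, with an error that we call $\varepsilon$. Let $\hat u\in\mathcal K$ be a measurably chosen parameter whose vector is nearest to this estimate. On $\mathcal K$, the kernel is a Lipschitz function of that vector. Hence $\|\hat u-u\|\le c\min\{1,\|\varepsilon\|\}$. We claim that

$$\mathbb E\|\hat u-u\|^4=o(1/(NT)). \tag{13}$$

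Write $h=h'+h''$, where $h''$ is $h\mathbf 1\{|h|>K_0\}$ minus its mean. Then $h'$ is bounded and has mean one. Split $\varepsilon=\varepsilon_1+\varepsilon_2+\varepsilon_3$ into the contributions of $h'$, $h''$ and the noise.

The term $\varepsilon_1$ averages $N$ independent, centered, bounded vectors, each with second moment $O(1/T)$. Therefore

$$\mathbb E\|\varepsilon_1\|^4=O(N^{-3}T^{-1}+N^{-2}T^{-2}). \tag{14}$$

Also, $\mathbb E\|\varepsilon_3\|^4=O((NT)^{-2})$ and $\mathbb E\|\varepsilon_2\|^2\le c\,\mathbb E(h'')^2/(NT)$, with $c$ independent of $K_0$. Since

$$\min\{1,\|\varepsilon\|^4\}\le c\,(\|\varepsilon_1\|^4+\|\varepsilon_2\|^2+\|\varepsilon_3\|^4),$$

letting $N,T\to\infty$ and then $K_0\to\infty$ proves (13).

**Main phase.** We use the classical fourth-root precoder (cf. [15]). Set

$$\Omega_u=(C_M(u)+\delta I)^{1/2},\qquad Q_u=\sqrt{\frac{1-\delta}{\operatorname{tr}\Omega_u}}\;\Omega_u^{-1/2}.$$

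The agents send $x_{i,k}=Q_{\hat u}f_{\hat u}(o_{i,k})$, and the server outputs

$$\hat\theta=\theta^*(\hat u)+\frac{Q_{\hat u}^{-1}}{\sqrt N\,T_1}\sum_{k\ge T_0}y_k.$$

For every $u$, we have $\sum_oq_u(o)\|Q_uf_u(o)\|^2\le1-\delta$. This implies the peak limit, by the assumption on $B$. By Lemma 1, $Q_uf_u$ is smooth in $u$. Hence (13) bounds the mean power in this phase by $1-\delta+o(1)$. The protocol is therefore admissible for large $N$ and $T$.

Let $\bar q$ be the empirical law of the windows in the main phase. Since $f_u$ is centered under $q_u$,

$$\begin{aligned}\hat\theta-\theta^*(u)={}&\Big[\theta^*(\hat u)+\sum_oq_u(o)f_{\hat u}(o)-\theta^*(u)\Big]+\sum_o(\bar q-q_u)(o)\,(f_{\hat u}-f_u)(o)\\&+\frac1{NT_1}\sum_{i,k}f_u(o_{i,k})+\frac1{NT_1}\sum_{i,k}(h_{i,k}-1)f_{\hat u}(o_{i,k})+\frac{\sqrt\eta\,Q_{\hat u}^{-1}}{\sqrt N\,T_1}\sum_kz_k,\end{aligned}$$

where $k$ ranges over the main phase.

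As a function of $u$, the bracket vanishes at $u=\hat u$. So does its derivative, because $\mathbb E[f\zeta^\top]=G$. The bracket is thus $O(\|\hat u-u\|^2)$. The second term is $O(\|\bar q-q_u\|\,\|\hat u-u\|)$, and the bound (14) also applies to $\bar q-q_u$. By (13) and the Cauchy–Schwarz inequality, both terms have second moment $o(1/(NT))$.

The remaining three terms are orthogonal, since the gains and noise of the main phase are independent of $\hat u$ and of the trajectories. The function $f_u$ has long-run covariance $\Gamma$, because it differs from $\psi$ by a coboundary. Summing the three second moments gives

$$NT_1\,\mathbb E_u\|\hat\theta-\theta^*(u)\|^2=\operatorname{tr}\Gamma+\nu\operatorname{tr}C_M+\frac{\eta(\operatorname{tr}\Omega_u)^2}{1-\delta}+o(1).$$

Finally, $\operatorname{tr}\Omega_u\le\operatorname{tr}C_M^{1/2}+d\sqrt\delta$ and $T_1/T\to1-\delta$. Taking $\delta$ small proves the theorem. ∎
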